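# Auditing Drift: Temperature-Sharp Dynamic Regret for Non-Stationary Maximum-Entropy Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2026) bound the dynamic regret of non-stationary maximum-entropy RL by $\widetilde O(H^2\mu^{-1}\sqrt{SBT})$ plus uncontrolled bias terms, given an observable upper bound on the drift. Here $H$ is the effective horizon, $\mu$ the temperature, $S$ the number of states and $B$ the variation budget. We remove both the bias terms and the drift signal. Our learner sees one trajectory per round and knows neither the rewards, the transitions nor the budget. With $A$ actions, the leading term of its regret is $\widetilde O(H^{3/2}\sqrt{SABT/\mu})$. For a finer budget $D\le HB$, we identify the minimax regret, over an explicit low-temperature range, as
$$\widetilde\Theta\Big(\min\Big\{H\sqrt{SADT/\mu},\ (H^2SAD)^{1/3}T^{2/3}\Big\}\Big).$$
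The lower bound also shows that any exponent of $T$ below $1/2$ costs a factor exponential in $1/\mu$.

## 1 Introduction

Maximum-entropy reinforcement learning (RL) rewards a policy for its randomness as well as its return. In a fixed environment, this curvature lowers regret from $\sqrt T$ to polylogarithmic. Its effect is less clear when rewards and dynamics **drift**, because at low temperature the optimal policy almost never tries a poor action, and so does not notice when that action improves.

Wang, Xia, Chen and Liu (2026) study this setting through Adaptive Entropy Scheduling (AES). Their main RL result, Theorem 3.6, states
$$\mathrm{Reg}_T\le\widetilde O\Big(\frac{\sqrt{S\log A}}{\mu(1-\gamma)^2}\sqrt{BT}\Big)+\sum_{t=1}^T\mathrm{Bias}_t.\tag{1}$$
This is a planning guarantee. The updates use the true soft-optimal $Q$-functions, the schedule needs a proxy that dominates the drift, and the cost of learning is left in $\mathrm{Bias}_t$.

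We ask: **can an agent that must learn everything from its own trajectories attain a square-root rate, and at what price in the temperature?**

Our starting observation is that two nearly optimal soft policies have similar trajectory laws. Their values can therefore be compared at a fast rate. An agent can afford to check, at random times, whether a freshly started learner beats the policy it has just played.

We turn these checks into **Audited Restart Scheduling (ARS)**, which uses them to decide how often to discard old data. The table shows the dependence on $T$, $B$ and $\mu$ for $B\ge1$ and $\mu\le 1$, up to logarithms.

| Result | Feedback | Drift information | Regret |
|---|---|---|---|
| Wang et al. (2026) | exact $Q_t^\star$ | dominating proxy | $\sqrt{BT}/\mu+\sum_t\mathrm{Bias}_t$ |
| Wei and Luo (2021), unregularized | trajectories | none | $B^{1/3}T^{2/3}$ |
| Theorem 3.4 | trajectories | none | $\min\{\sqrt{BT/\mu},\,B^{1/3}T^{2/3}\}$ |

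## 2 Related Work

### 2.1 Learning Under Unknown Variation

Besbes et al. (2015) obtain $\sqrt{BT}$ for strongly convex losses with noisy gradients, by restarting at a rate tuned to a known budget. For unknown drift in RL, the closest result is MASTER (Wei and Luo, 2021), which builds on the randomly scheduled exploration of Auer et al. (2019) and Chen et al. (2019). We borrow their idea of launching fresh exploration at many time scales. MASTER requires the regret bound of its base learner to be at least $\sqrt n$ over $n$ rounds, so its guarantee cannot benefit from logarithmic regret. ARS uses a different test and a different update rule, and has no such floor.

Our lower bound combines the short hidden changes of Garivier and Moulines (2011) with a tree construction as in Domingues et al. (2021).

### 2.2 Fast Rates and Policy Comparison

Fast rates for stationary regularized problems are due to Tiapkin et al. (2023) and Zhao et al. (2025). Ji et al. (2026) give nearly tight bounds for bandits, and Hong et al. (2026) allow misspecification. These works do not treat drifting environments.

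Our base learner follows their optimistic softmax template. It uses the monotone bonus of Zhang et al. (2021) and a total-variance argument in the style of Azar et al. (2017). Our comparison statistic uses the mixture importance weights of Veach and Guibas (1995). Sakhi et al. (2025) show that importance weighting sharpens A/B tests between similar policies. We bound the variance of such a test by the soft regret of the two policies.

## 3 Theory

### 3.1 Setting and Main Claims

**Model.** The MDPs $M_t=(\mathcal S,\mathcal A,P_t,r_t,\rho,\gamma)$, $t\le T$, are fixed in advance and have $S$ states and $A\ge2$ actions. Rewards lie in $[0,1]$ and may be noisy, with mean $r_t$. For $\mu>0$, let
$$J_t(\pi)=\mathbb E_t^\pi\sum_{h\ge0}\gamma^h\big(r_t(s_h,a_h)-\mu\log\pi(a_h|s_h)\big),\qquad g_t(\pi)=\max_{\pi'}J_t(\pi')-J_t(\pi).$$

In round $t$ the learner chooses a stationary policy $\pi_t$ and observes one episode of $M_t$ started from $\rho$. After each observed transition the episode stops with probability $1-\gamma$. Its length is denoted $N$. As in (1), $\mathrm{Reg}_T=\sum_tg_t(\pi_t)$.

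Put
$$H=\frac1{1-\gamma},\qquad U=H(1+\mu\log A),\qquad L=10\log(2SAHT).$$
All soft values lie in $[0,U]$, so $U$ plays the role of $V_{\max}$ in Wang et al. Let $\Gamma$ bound the number of possible successors of each state–action pair, over all rounds together. The choice $\Gamma=S$ is always valid. The learner knows only $S,A,\Gamma,\gamma,\mu,T$. The letter $c$ denotes absolute constants, and $\widetilde O$ hides powers of $L$.

**Drift.** Let
$$b_t(s,a)=|r_t-r_{t-1}|(s,a)+\gamma U\,\|P_t(\cdot|s,a)-P_{t-1}(\cdot|s,a)\|_1.$$
Let $\delta_t$ be the largest expected sum of $b_t$ along an episode, over all starting states, all policies and all models $M_1,\dots,M_T$. Set $\delta_t=0$ for $t\notin[2,T]$, and write
$$D(t,t']=\sum_{t<u\le t'}\delta_u,\qquad D=\sum_t\delta_t.$$
The budget in (1) is $B=\sum_t\big(\|r_t-r_{t-1}\|_\infty+\gamma U\max_{s,a}\|(P_t-P_{t-1})(\cdot|s,a)\|_1\big)$. Since $\mathbb EN=H$, we have $D\le HB$.

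**Claims.** Lemma 3.1 compares two policies at a fast rate. Theorem 3.2 uses it to compete with the best restart period. Theorem 3.4, our main result, applies this to tabular soft RL. Theorem 3.5 is the lower bound. All proofs are in Appendix A.

### 3.2 Curvature makes policy comparison cheap

To compare policies $\nu$ and $\sigma$, play one of them according to a fair coin. Let $\tau$ be the episode and $y$ its total reward. Write $\nu(\tau)=\prod_{h<N}\nu(a_h|s_h)$, define $\sigma(\tau)$ likewise, and let $\bar\pi(\tau)$ be their average. Set
$$W=N+\mu-\mu\log\bar\pi(\tau),\qquad G=3U(1+L),$$
and record
$$Y=\frac{\nu(\tau)\big(y-\mu\log\nu(\tau)\big)-\sigma(\tau)\big(y-\mu\log\sigma(\tau)\big)}{\bar\pi(\tau)}\,\mathbf 1\{W\le G\}.\tag{2}$$
Computing $Y$ requires no knowledge of the MDP.

**Lemma 3.1 (Fast comparison).** *Consider $n\le T$ consecutive rounds. In some of them, policies $\nu_u,\sigma_u$ are compared. Whether to compare, and which policies, is decided before that round's coin is tossed. With probability at least $1-2e^{-L}$, the sums over comparison rounds satisfy*
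$$\Big|\sum Y_u-\sum\big(g_u(\sigma_u)-g_u(\nu_u)\big)\Big|\le\frac12\sum\big(g_u(\sigma_u)+g_u(\nu_u)\big)+R_0(n),$$
*where $R_0(n)=\min\{9G^2L/\mu,\ 4G\sqrt{nL}\}$.*

### 3.3 A fully online schedule without a drift proxy

A *base learner* maps its own past episodes to a policy. It has *profile* $(R,\kappa)$ if, whenever a fresh copy plays a deterministic set of rounds $t_1<\dots<t_n$,
$$\mathbb E\sum_{i\le n}g_{t_i}(\pi_{t_i})\le R(n)+\kappa nD(t_1,t_n].\tag{3}$$
We require that $\kappa\ge1$, $R\ge R_0$, $R$ is nondecreasing, and $R(n)/\sqrt n$ is nonincreasing. Write $\bar R(n)=R(n)/n$.

**The algorithm.** ARS runs in phases. A phase has a window $w$, a target $\epsilon=\bar R(w)$, and a score that starts at zero. The first window is the largest power of two with $\bar R(w)\ge R(1)/\sqrt T$.

1. **Background.** Keep a copy of the base learner, and replace it by a fresh one every $w$ rounds.
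2. **Launch.** After each round $t$, independently launch at most one *audit*. Length $\ell\in\{1,2,4,\dots,w\}$ is chosen with probability $q_\ell=\epsilon/(64R(\ell))$. The audit is alive in rounds $t+1,\dots,t+\ell$. It stores $\sigma=\pi_t$ and owns a fresh copy of the base learner.
3. **Play.** The youngest live audit controls the round. It compares its copy's current policy $\nu$ with $\sigma$ and records (2). If no audit is alive, the background copy plays. A copy is updated only in rounds in which it is selected to play.
4. **Score.** An expiring audit *fires* if its recorded values sum to more than $2R(\ell)$. It then adds $\bar R(\ell)/q_\ell$ to the score.
5. **Halve.** If $w>1$ and the score exceeds $40LT\epsilon$, discard all copies and audits and begin a phase with window $w/2$.

**Theorem 3.2 (Competing with the best restart period).** *For any base learner with profile $(R,\kappa)$, ARS satisfies*
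$$\mathbb E\,\mathrm{Reg}_T\le cL\Big(R(1)\sqrt T+\inf_{n\in\mathbb N}\Big\{\frac{TR(n)}n+\kappa nD\Big\}\Big).$$

When $R$ is constant, a phase ends once $\widehat A=\text{score}/w$ reaches order $TR/w^2$. Up to logarithms, the restart rate at that moment is $1/w\approx\sqrt{\widehat A/(RT)}$. Thus the square-root form of the AES rule reappears, with a quantity the algorithm measures itself.

### 3.4 Bridge to tabular maximum-entropy RL

For a function $Q$, let $V_Q(s)=\mu\log\sum_ae^{Q(s,a)/\mu}$ and $\pi_Q=\mathrm{softmax}(Q/\mu)$. Let $\mathrm{sd}_P(f)$ be the standard deviation of $f$ under $P$.

**The base learner.** Before each episode, let $k,\hat r,\hat P$ be the visit count and the empirical model of each pair, and put $\eta=L/\max\{1,k\}$. The learner plays $\pi_{\hat Q}$, where $\hat Q=1+\gamma U$ on unvisited pairs and otherwise
$$\hat Q=\min\big\{1+\gamma U,\ \hat r+\sqrt\eta+\gamma\hat PV_{\hat Q}+\gamma\beta(V_{\hat Q})\big\},\qquad\beta(f)=\max\{6\sqrt\eta\,\mathrm{sd}_{\hat P}(f),\ 36U\eta\}.\tag{4}$$

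**Proposition 3.3 (Logarithmic regret that tolerates drift).** *Let $C=U^2SAL^3$ and $C'=U\Gamma SAL^2$. For an absolute constant $c_0$, this learner has the profile $\kappa=c_0$ and*
$$R(n)=c_0\Big(\min\{C/\mu,\sqrt{Cn}\}+\min\{C',\sqrt{UC'n}\}\Big).$$

**Theorem 3.4 (Main result).** *For every $\mu>0$ and every sequence of MDPs, ARS with the base learner (4) satisfies*
$$\mathbb E\,\mathrm{Reg}_T\le\widetilde O\Big(\min\Big\{U\sqrt{\frac{SADT}\mu},\ (U^2SAD)^{1/3}T^{2/3}\Big\}+\sqrt{U\Gamma SA(U+D)T}\Big).$$

To compare with (1), take $\Gamma=S$, $B\ge1$ and $\mu\le\min\{1/\log A,\,H/S\}$. Then
$$\mathbb E\,\mathrm{Reg}_T\le\widetilde O\Big(\frac{\sqrt{SA}}{\sqrt\mu\,(1-\gamma)^{3/2}}\sqrt{BT}\Big).\tag{5}$$
This bounds the entire regret, and it equals the principal term of (1) times $\sqrt{\mu A/H}$, up to logarithms. The factor $\sqrt A$ is forced by trajectory feedback, as we show next.

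### 3.5 The rate is sharp

**Theorem 3.5 (Lower bound).** *Let $S\ge5$, $H\ge\log_2S$ and $\mu\log A\le1$. Given a budget $\bar D$, set*
$$\Delta=\max\big\{\mu L\log_2S,\ (H^2SA\bar D/T)^{1/3}\big\},$$
*and assume $128\Delta\le\min\{H,\bar D\}$. For every learner, even one that knows $\bar D$, there is a sequence with $\Gamma\le3$ and $D,B\le\bar D$ on which*
$$\mathbb E\,\mathrm{Reg}_T\ge cH\sqrt{SA\bar DT/\Delta}.$$
*If $A=2$, the sequence can be chosen with $HB\le\bar D$.*

The last sentence shows that the power $H^{3/2}$ in (5) cannot be lowered.

**Corollary 3.6.**

*(i) Under the same assumptions, let $\Gamma\ge3$ and $128\Gamma\Delta\le\min\{H,\bar D\}$. The minimax regret over sequences with $D\le\bar D$ is*
$$\widetilde\Theta\big(\min\{H\sqrt{SA\bar DT/\mu},\ (H^2SA\bar D)^{1/3}T^{2/3}\}\big),$$
*and ARS attains it without knowing $\bar D$.*

*(ii) Let $S=5$, $A=2$, $H=3$ and $0<\beta\le1/2$. Any guarantee $\mathbb E\,\mathrm{Reg}_T\le K(\mu)T^{1/2-\beta}$, valid for all $T$ and all sequences with $D,B\le1$, has $K(\mu)\ge ce^{c\beta/\mu}$ for small $\mu$.*

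## 4 Conclusion

A square-root dynamic-regret bound holds for maximum-entropy RL with trajectory feedback, without a drift proxy or residual terms. At low temperature its price is $\mu^{-1/2}$, until the unregularized rate takes over.

The guarantees are in expectation and for environments fixed in advance. They concern a schedule for restarts, and do not analyze AES itself. We do not claim optimality outside the range of Corollary 3.6(i), which excludes horizons $T$ that are sufficiently large exponentials in $1/\mu$. We report no experiments.

## References

- Auer, P., Gajane, P., Ortner, R. (2019). Adaptively tracking the best bandit arm with an unknown number of distribution changes. COLT.
- Azar, M. G., Osband, I., Munos, R. (2017). Minimax regret bounds for reinforcement learning. ICML.
- Besbes, O., Gur, Y., Zeevi, A. (2015). Non-stationary stochastic optimization. *Operations Research*.
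- Chen, Y., Lee, C.-W., Luo, H., Wei, C.-Y. (2019). A new algorithm for non-stationary contextual bandits: efficient, optimal and parameter-free. COLT.
- Domingues, O. D., Ménard, P., Kaufmann, E., Valko, M. (2021). Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. ALT.
- Garivier, A., Moulines, E. (2011). On upper-confidence bound policies for switching bandit problems. ALT.
- Hong, H., Wang, Z., Gu, Q., Wang, H. (2026). Online KL-regularized reinforcement learning with function approximation under misspecification. arXiv:2606.06053.
- Ji, K., Zhao, Q., Zhao, H., Di, Q., Gu, Q. (2026). Near-optimal regret for KL-regularized multi-armed bandits. arXiv:2603.02155.
- Sakhi, O., Gilotte, A., Rohde, D. (2025). Exploiting similarities in A/B testing with off-policy estimation. arXiv:2506.10677.
- Tiapkin, D., et al. (2023). Fast rates for maximum entropy exploration. ICML.
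- Veach, E., Guibas, L. (1995). Optimally combining sampling techniques for Monte Carlo rendering. SIGGRAPH.
- Wang, T., Xia, Z., Chen, X., Liu, S. (2026). Tracking drift: variation-aware entropy scheduling for non-stationary reinforcement learning. arXiv:2601.19624.
- Wei, C.-Y., Luo, H. (2021). Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. COLT.
- Zhang, Z., Ji, X., Du, S. S. (2021). Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. COLT.
- Zhao, H., Ye, C., Xiong, W., Gu, Q., Zhang, T. (2025). Logarithmic regret for online KL-regularized reinforcement learning. arXiv:2502.07460.

## Appendix A. Proofs for Section 3

### A.1 Guide to Appendix A

Appendix A.2 collects three basic facts. Appendices A.3 and A.4 analyze ARS. Appendix A.5 treats the base learner and can be read independently of them. Appendix A.6 combines the two analyses, and A.7 proves the lower bounds. A sum $\sum_h$ runs over the steps $h<N$ of an episode, with the summand evaluated at $(s_h,a_h)$.

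### A.2 Preliminaries

For any $f$, any policy and any starting state $s$, telescoping gives
$$\mathbb E_t^\pi\sum_h(f-\gamma P_tf)=f(s).\tag{6}$$
Take $f=V_Q$ and use $Q-V_Q=\mu\log\pi_Q$. The soft value of $\pi$ is then
$$V_t^\pi(s)=V_Q(s)+\mathbb E_t^\pi\sum_h\big[r_t+\gamma P_tV_Q-Q-\mu\,\mathrm{KL}(\pi\|\pi_Q)\big].\tag{7}$$
With $Q=Q_t^\star$, and writing $\mathbb P_t^\pi$ for the law of an episode, this becomes
$$g_t(\pi)=\mu\,\mathrm{KL}\big(\mathbb P_t^\pi\,\|\,\mathbb P_t^{\pi_t^\star}\big).\tag{8}$$
Finally, (6) with $f=V_{t-1}^\pi$ gives $J_t(\pi)-J_{t-1}(\pi)=\mathbb E_t^\pi\sum_h[r_t-r_{t-1}+\gamma(P_t-P_{t-1})V_{t-1}^\pi]$. Its absolute value is at most $\delta_t$, so
$$|g_{t'}(\pi)-g_t(\pi)|\le2D(t,t'].\tag{9}$$

### A.3 Proof of Lemma 3.1

Condition on the past of one comparison, and let $Y^0$ be (2) without the indicator. The environment's factors cancel in likelihood ratios, so
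$$\mathbb EY^0=J(\nu)-J(\sigma)=g(\sigma)-g(\nu).$$

**Variance.** Write $\nu(\tau)=(1+z)\bar\pi(\tau)$ and $\sigma(\tau)=(1-z)\bar\pi(\tau)$, with $|z|\le1$. Then
$$Y^0=2z(y-\mu\log\bar\pi)-\mu\big[(1+z)\log(1+z)-(1-z)\log(1-z)\big].$$
The bracket is odd in $z$. On $[0,1]$ it is concave, nonnegative at both ends, and has slope at most 2. Hence $|Y^0|\le2|z|W$ and $|Y|\le2G|z|$.

Let $\bar{\mathbb P}=(\mathbb P^\nu+\mathbb P^\sigma)/2$. Since $z^2\le(1+z)\log(1+z)+(1-z)\log(1-z)$,
$$\mathbb Ez^2\le\mathrm{KL}(\mathbb P^\nu\|\bar{\mathbb P})+\mathrm{KL}(\mathbb P^\sigma\|\bar{\mathbb P}).$$
Replacing $\bar{\mathbb P}$ by $\mathbb P^{\pi^\star}$ increases the right side by $2\,\mathrm{KL}(\bar{\mathbb P}\|\mathbb P^{\pi^\star})\ge0$. By (8),
$$\mathbb EY^2\le\frac{4G^2}\mu\big(g(\nu)+g(\sigma)\big).\tag{10}$$

**Truncation.** For $x\ge0$ we have $\Pr(N>1+Hx)\le e^{-x}$. A change of measure to the uniform policy gives $\mathbb E[A^{-N}/\bar\pi(\tau)]\le1$, so $\Pr(-\log\bar\pi>N\log A+x)\le e^{-x}$. As $\mu\le2U$, it follows that
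$$\Pr\big(W>3U(1+x)\big)\le2e^{-x}.$$
Integrating this tail gives $|\mathbb EY-\mathbb EY^0|\le2\,\mathbb E[W\mathbf 1\{W>G\}]\le8Ge^{-L}\le G/T$. The total bias is therefore at most $G$.

**Concentration.** The centered variables $d_u=Y_u-\mathbb E_uY_u$ satisfy $|d_u|\le4G$. For $\xi=\mu/(8G^2)\le1/(4G)$, we have $\mathbb E_ue^{\pm\xi d_u}\le\exp(\xi^2\mathbb E_uY_u^2)$. Markov's inequality for the two resulting supermartingales, together with (10), gives
$$\Big|\sum d_u\Big|\le\frac12\sum\big(g_u(\nu_u)+g_u(\sigma_u)\big)+\frac{8G^2L}\mu$$
with probability at least $1-2e^{-L}$. Alternatively, Azuma–Hoeffding gives $|\sum d_u|\le4G\sqrt{nL/2}$ with the same probability. Use the bound that corresponds to the smaller term in $R_0(n)$, and add the bias. ∎

### A.4 Proof of Theorem 3.2

The assumptions on $R$ give $\frac12\bar R(\ell)\le\bar R(2\ell)\le2^{-1/2}\bar R(\ell)$. Hence a sum of $\bar R(\ell)$ over distinct powers of two is at most $3.5$ times its largest term. In every phase $w\le T$ and $\epsilon\ge R(1)/\sqrt T$. Consequently
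$$\sum_\ell\ell q_\ell\le\frac1{16},\qquad\frac{\bar R(\ell)}{q_\ell}=\frac{64R(\ell)^2}{\ell\epsilon}\le64T\epsilon.\tag{11}$$
Note also that $R(1)\ge R_0(1)\ge U$.

Fix $n\in\mathbb N$ and define the deterministic quantities
$$F=T\bar R(n)+\kappa nD+R(1)\sqrt T,\qquad m_t=\bar R(n)+\kappa D(t,t+n]+\bar R(T-t+1).$$
Then $\sum_tm_t\le2F$.

Condition on the start of a phase. We analyze its *uninterrupted* version, which ignores rule 5 and runs until round $T$. It agrees with the real phase up to the real last round $t_+$.

In the uninterrupted version, the rounds played by each copy depend only on the launches and coins. Conditioning on these, (3) applies to every copy. Let $\mathcal F_t$ be the history through episode $t$, before the launch draw. Let $\omega_t$ be the score eventually contributed by the audit launched after round $t$, or zero if there is no such contribution.

**Step 1: regret produces score.** We claim that
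$$g_t(\pi_t)\le256\epsilon+512m_t+1024\,\mathbb E[\omega_t|\mathcal F_t].\tag{12}$$
Put $x=g_t(\pi_t)$ and suppose $x>256\epsilon+512m_t$. Let $\ell\le w$ be the least power of two with $256\bar R(\ell)\le x$. Since $x\le R(1)$, we have $\ell\ge2$, and minimality gives $x<512\bar R(\ell)$. Thus $\bar R(\ell)>m_t$, which forces
$$\ell<n,\qquad t+\ell\le T,\qquad\kappa D(t,t+\ell]\le\bar R(\ell).$$

Suppose an audit of length $\ell$ is launched. Each of the following events has conditional probability at least $7/8$.

- *The audit controls at least $\ell/2$ rounds.* By (11), each round is taken by a younger audit with probability at most $1/16$. Apply Markov's inequality.
- *Over the controlled rounds, $\sum g_u(\nu_u)\le32R(\ell)$.* Each coin is independent of $\nu_u$, so the mean of this sum is twice the copy's expected regret. By (3), the mean is at most $4R(\ell)$.
- *The conclusion of Lemma 3.1 holds.*

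By (9), $g_u(\sigma)\ge254\bar R(\ell)$ throughout the audit. On all three events,
$$\sum Y_u\ge\Big(\frac{254}4-48-1\Big)R(\ell)>2R(\ell).$$
So the audit fires with probability at least $1/2$. Therefore $\mathbb E[\omega_t|\mathcal F_t]\ge\bar R(\ell)/2\ge x/1024$, which proves (12).

**Step 2: the regret of one phase.** Suppose $w>1$. Audits that expire before round $t_+$ contribute at most $40LT\epsilon$ in total. Every other audit counted in $\sum_{t\le t_+}\omega_t$ is either alive in round $t_+$ or launched just after it.

The number of audits alive in a fixed round is a sum of independent indicators with total mean at most $1/16$. Its exponential moment is at most $e^{1/8}$, so its maximum over all rounds has mean at most $\log T+1$. By (11),
$$\mathbb E\sum_{t\le t_+}\omega_t\le40LT\epsilon+64T\epsilon(\log T+2).$$
Since $\{t\le t_+\}\in\mathcal F_t$, summing (12) gives
$$\mathbb E[\text{regret of the phase}]\le cLT\epsilon+512\,\mathbb E\sum_{t\in\text{phase}}m_t.\tag{13}$$
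For $w=1$, this holds because $g_t\le R(1)=\epsilon$.

**Step 3: a short enough window is rarely halved.** Let $\mathcal R$ be the expected regret of the uninterrupted phase. It has three sources.

- By (3), the background copies contribute at most $2T\epsilon+\kappa wD$.
- The audits' copies contribute at most $\sum_{t,\ell}q_\ell\big(R(\ell)+\kappa\ell D(t,t+w]\big)\le LT\epsilon/64+\kappa wD/16$.
- By (9), stored policies contribute at most $\sum_{t,\ell}q_\ell\,\ell\big(\mathbb Eg_t(\pi_t)+2D(t,t+w]\big)\le\mathcal R/16+wD/8$.

Since $L\ge13$, rearranging gives $\mathcal R\le LT\epsilon+2\kappa wD$.

On the event of Lemma 3.1, an audit launched after round $t$ can fire only if $\bar R(\ell)<\frac32\big(g_t(\pi_t)+2D(t,t+w]\big)$. Summing over $\ell$ and using $7R(1)e^{-L}\le\epsilon$,
$$\mathbb E[\omega_t|\mathcal F_t]\le6g_t(\pi_t)+12D(t,t+w]+\epsilon.$$
If $\kappa wD\le T\epsilon$, the expected total score is thus at most $6\mathcal R+12wD+T\epsilon\le9LT\epsilon$. By Markov's inequality, the window is then halved with probability at most $1/4$.

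**Step 4: summing over phases.** From one phase to the next, $T\epsilon$ grows by a factor in $[\sqrt2,2]$. Initially it is at most $2R(1)\sqrt T\le2F$. So the values $T\epsilon\le F$ sum to at most $3.5F$, and the first value above $F$ is at most $2F$.

If $T\epsilon>F$, then $w<n$ and $\kappa wD\le T\epsilon$, so Step 3 applies. Therefore
$$\mathbb E\sum_{\text{phases}}T\epsilon\le3.5F+2F\sum_{j\ge0}(2/4)^j=7.5F.$$
Together with (13), this gives $\mathbb E\,\mathrm{Reg}_T\le cLF$. ∎

### A.5 Proof of Proposition 3.3

Let $I=\{t_1,\dots,t_n\}$, $D_I=D(t_1,t_n]$ and $b_I=\sum_{t_1<u\le t_n}b_u$. For every model, policy and starting state, $\mathbb E\sum_hb_I\le D_I$. We may assume $D_I\le U$, since otherwise (3) is trivial.

**Step 1: a deterministic reference.** Let $Q^-$ be the fixed point of the contraction $Q\mapsto\min_{t\in I}(r_t+\gamma P_tV_Q)$, and put $V^-=V_{Q^-}$. Then $0\le Q^-\le1+\gamma U$, $0\le V^-\le U$, and
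$$0\le r_t+\gamma P_tV^--Q^-\le b_I\qquad(t\in I).\tag{14}$$

Fix $t\in I$ and a policy $\pi$. Write $P=P_t$ and $\chi(s)=\mu\,\mathrm{KL}(\pi(\cdot|s)\|\pi_{Q^-}(\cdot|s))$. Applying (7) with $Q=Q^-$ to $\pi$ and to $\pi_t^\star$ yields
$$g_t(\pi)\le D_I+\mathbb E\sum_h\chi,\qquad\text{and}\qquad\mathbb E\sum_h\chi\le2U\ \text{ from every state}.\tag{15}$$

**Step 2: total variance.** Let $v=1+\gamma\,\mathrm{sd}_P(V^-)^2$, so that $v\le2U^2$. The function $\phi=V^--Q^-+r_t$ is nonnegative. By (14),
$$V^--\gamma PV^-\le\phi\le V^--\gamma PV^-+b_I.$$
Hence $\mathbb E\sum_h\phi\le2U$ by (6), and
$$\gamma\,\mathrm{sd}_P(V^-)^2\le\gamma P(V^-)^2-(\gamma PV^-)^2\le\gamma P(V^-)^2-(V^-)^2+2U\phi.$$
Applying (6) to $(V^-)^2$ gives $\mathbb E\sum_hv\le5U^2$ from every state.

Cut the episode into stretches, ending each one as soon as its sum of $v$ exceeds $10U^2$. Each stretch has sum at most $12U^2$ and is completed with conditional probability at most $1/2$. With $\alpha=1/(24U^2L)$, we obtain
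$$\Pr\Big(\alpha\sum_hv>\tfrac12\Big)\le2^{-\lfloor L\rfloor}\le1/T.\tag{16}$$

**Step 3: confidence bounds.** For the first $k$ visits to a pair, let $\bar r,\bar P$ be the averages of the true rewards and kernels at those visits, and let $s_i'$ be the observed successors.

Fix $f:\mathcal S\to[0,1]$. Take $z\in\{0,\frac1k,\dots,1\}$ and $\xi\in\{\frac1{2k},\frac2{2k},\dots,\frac12\}$, and put $y_i=\pm\xi(f(s_i')-z)$. Since $e^{y-y^2}\le1+y$ for $|y|\le\frac12$, the process $\exp\sum_i(y_i-\mathbb E_iy_i-y_i^2)$ is a supermartingale. So, except with probability $2k(k+1)e^{-L}$, for all such $\xi$,
$$|(\hat P-\bar P)f|\le\xi\big(\mathrm{sd}_{\hat P}(f)^2+k^{-2}\big)+\eta/\xi.$$
Here we chose $z$ within $1/k$ of $\hat Pf$. Rounding $\min\{\frac12,\sqrt\eta/\mathrm{sd}_{\hat P}(f)\}$ down to the grid of $\xi$ gives
$$|(\hat P-\bar P)f|\le3\sqrt\eta\,\mathrm{sd}_{\hat P}(f)+5\eta.\tag{17}$$

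Apply (17) to $V^-/U$ and to each state indicator, and apply Azuma–Hoeffding to the rewards. Do so for all pairs and all $k\le HT^2$. The total failure probability is at most $1/T$. By Markov's inequality, more than $HT^2$ steps occur with probability at most $1/T$. Thus, before any given episode, with probability at least $1-2/T$, all visited pairs satisfy
$$|\hat r-\bar r|\le\sqrt\eta,\qquad|(\hat P-\bar P)V^-|\le\beta(V^-),\qquad\mathsf h^2:=\sum_{s'}\Big(\sqrt{\hat P(s')}-\sqrt{\bar P(s')}\Big)^2\le64\Gamma\eta.\tag{18}$$
For the last bound, (17) gives $|\hat p-\bar p|\le3\sqrt{\eta\hat p}+5\eta$ in each coordinate. Considering separately whether $\sqrt{\hat p}+\sqrt{\bar p}$ exceeds $\sqrt\eta$, we get $|\sqrt{\hat p}-\sqrt{\bar p}|\le8\sqrt\eta$.

Episodes before which (18) fails cost at most $2U$ in expectation altogether. In Steps 4–6 we condition on a past in which it holds.

**Step 4: optimism and the Bellman error.** Consider $f\mapsto\hat Pf+\beta(f)$ on $[0,U]^{\mathcal S}$. Where the first term of $\beta$ is the larger one, the partial derivatives are
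$$\hat P(s')\Big[1+\frac{6\sqrt\eta\,(f(s')-\hat Pf)}{\mathrm{sd}_{\hat P}(f)}\Big].$$
They sum to one, and they are nonnegative because $\mathrm{sd}_{\hat P}(f)\ge6U\sqrt\eta$ there. Elsewhere they equal $\hat P(s')$.

Hence (4) defines a monotone $\gamma$-contraction on $[0,1+\gamma U]^{\mathcal S\times\mathcal A}$, and $\hat Q$ is well defined. By (14) and (18), the contraction maps $Q^-$ to a function at least $Q^-$. Therefore
$$X:=\hat Q-Q^-\in[0,U],\qquad x:=V_{\hat Q}-V^-\in[0,U].$$

On visited pairs, (4), (14) and (18) give
$$X\le b_I+2\sqrt\eta+\gamma\beta(V^-)+\gamma\beta(V^-+x)+\gamma\hat Px.$$
We now replace $\hat P$ by $P$. Every $f$ with values in $[0,U]$ satisfies
$$\hat Pf\le\bar Pf+2\mathsf h\,\mathrm{sd}_{\bar P}(f)+U\mathsf h^2,\qquad\mathrm{sd}_{\hat P}(f)\le\mathrm{sd}_{\bar P}(f)+U\mathsf h,$$
$$\gamma\bar Pf\le\gamma Pf+b_I,\qquad\gamma\,\mathrm{sd}_{\bar P}(f)\le\gamma\,\mathrm{sd}_P(f)+\sqrt{Ub_I}.$$
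For the first line, center $f$ at $\bar Pf$, write $\sqrt{\hat P}=\sqrt{\bar P}+(\sqrt{\hat P}-\sqrt{\bar P})$, and use the Cauchy–Schwarz and triangle inequalities. The second line follows from $\gamma U\|\bar P-P\|_1\le b_I$.

Substituting these bounds, and using $\sqrt{\Gamma\eta Ub_I}\le U\Gamma\eta+b_I$, gives
$$X\le\gamma Px+c\Big(\sqrt{\eta v}+\gamma\sqrt{\Gamma\eta}\,\mathrm{sd}_P(x)+U\Gamma\eta+b_I\Big).\tag{19}$$
On unvisited pairs (19) is trivial, since $\eta=L$.

**Step 5: a convex potential.** On $[0,U]$ define
$$\psi(y)=y-\mu(1-e^{-y/\mu})+\frac{y^2}{2U}.$$
Then $\psi(0)=\psi'(0)=0$, $\psi\le3U/2$, $0\le\psi'\le2$ and $1/U\le\psi''\le3/\mu$. Consequently, for every $\lambda\ge0$,
$$\psi'^2\le\min\Big\{\frac{6\psi}\mu,\,4\Big\}\le\frac{6(\psi+\lambda)}{\mu+\lambda}.\tag{20}$$

Let $\pi=\pi_{\hat Q}$, so that $\pi_{Q^-}=\pi e^{-(X-x)/\mu}$. In each state, this gives $\chi=\mathbb E_{a\sim\pi}X-x$ and $\mathbb E_{a\sim\pi}e^{-X/\mu}=e^{-x/\mu}$. Since $\chi\ge0$, we also have $\mathbb E_{a\sim\pi}X^2\ge x^2$. Thus
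$$\chi(s)+\psi(x(s))\le\mathbb E_{a\sim\pi}\psi(X(s,a)).\tag{21}$$

By convexity and strong convexity,
$$\psi(X)\le\psi(\gamma Px)+\psi'(X)(X-\gamma Px),\qquad\psi(\gamma Px)\le\gamma P\psi(x)-\frac{\gamma\,\mathrm{sd}_P(x)^2}{2U}.$$
Insert (19). By AM–GM, the negative variance term absorbs $2c\gamma\sqrt{\Gamma\eta}\,\mathrm{sd}_P(x)$ at a cost of order $U\Gamma\eta$. By (20) and AM–GM,
$$c\,\psi'(X)\sqrt{\eta v}\le\alpha v\big(\psi(X)+\lambda\big)+\frac{3c^2\eta}{2\alpha(\mu+\lambda)}.$$
With $C_\lambda=U^2L/(\mu+\lambda)+U\Gamma$, we conclude that
$$(1-\alpha v)\psi(X)\le\gamma P\psi(x)+\mathsf e,\qquad\mathsf e:=\alpha v\lambda+c(C_\lambda\eta+b_I).\tag{22}$$

**Step 6: one episode.** Let $\theta$ be the first step $h<N$ at which either

- $\alpha\sum_{j\le h}v_j>1/2$, or
- the pair $(s_h,a_h)$ has occurred more than $\max\{1,k(s_h,a_h)\}$ times in this episode.

Set $\theta=N$ if there is no such step. For $h\le\theta$, the product $\Pi_h=\prod_{j<h}(1-\alpha v_j)^{-1}$ lies in $[1,2]$. Put $Z_h=\Pi_h\psi(X(s_h,a_h))\mathbf 1\{h<N\}$.

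On $\{h<\theta\}$, conditionally on the episode through $(s_h,a_h)$, (21) and (22) give
$$Z_h\le\mathbb E\big[Z_{h+1}-\chi(s_{h+1})\mathbf 1\{h+1<N\}\big]+2\mathsf e_h.$$
Sum over $h<\theta$. We have $\mathbb EZ_0\ge\mathbb E\chi(s_0)$ by (21), and $Z_\theta\le3U\mathbf 1\{\theta<N\}$. Bounding the steps after $\theta$ by (15), we get
$$g_t(\pi)\le c\Big(D_I+\lambda+U\Pr(\theta<N)+C_\lambda\,\mathbb E\sum_{h<\theta}\eta\Big).\tag{23}$$

**Step 7: summing over episodes.** A pair with count $k$ is visited $j\le\max\{1,k\}$ times before $\theta$, and
$$\frac j{\max\{1,k\}}\le4\log\frac{1+k+j}{1+k}.$$
By telescoping and Jensen's inequality, the terms $\mathbb E\sum_{h<\theta}\eta$ sum to at most $4LSA\log(1+HT)\le SAL^2$.

Whenever the second stopping rule applies, $1+k$ at least doubles for some pair. This happens at most $SAL$ times in expectation. By (16), the first rule applies at most once in expectation. Summing (23),
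$$\mathbb E\sum_{t\in I}g_t(\pi_t)\le c\Big(nD_I+n\lambda+\frac C{\mu+\lambda}+C'\Big).$$

Choose $\lambda=0$ or $\lambda=\sqrt{C/n}$. The regret is also at most $Un$, so $C'$ may be replaced by $\min\{C',Un\}\le\min\{C',\sqrt{UC'n}\}$. This proves (3). The stated $R$ has the required monotonicity, and it dominates $R_0$ once $c_0$ is large enough. ∎

### A.6 Proof of Theorem 3.4

If $D>UT$, then $\mathrm{Reg}_T\le UT\le\sqrt{UDT}$ and we are done. Otherwise, apply Theorem 3.2 with Proposition 3.3. First, $R(1)\sqrt T=\widetilde O(U\sqrt{\Gamma SAT})$.

For $D=0$ the infimum vanishes. For $D>0$, consider the two choices
$$n=\Big\lceil\sqrt{T(C/\mu+C')/D}\Big\rceil,\qquad n=\Big\lceil\max\big\{(T\sqrt C/D)^{2/3},\ \sqrt{TC'/D}\big\}\Big\rceil.$$
They bound the infimum by
$$c\Big(\min\big\{\sqrt{CDT/\mu},\ (CD)^{1/3}T^{2/3}\big\}+\sqrt{C'DT}+D\Big).$$
Finally, $D\le\sqrt{UDT}$. ∎

### A.7 Proofs of Theorem 3.5 and Corollary 3.6

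**The MDP.** Let $d\ge0$ be the largest integer with $4\cdot2^d+1\le S$. Then $2^d\ge S/8$ and $d+2\le\log_2S\le H$, so $\gamma^{d+2}\ge1/4$.

Episodes start at the root of a binary tree of depth $d$. At an internal node, one action moves left and all others move right. The $K=2^dA$ leaf–action pairs are called *arms*. Arm $i$ leads to an absorbing state of reward 1 with probability $p_t(i)$, and otherwise to an absorbing state of reward 0. All other rewards are zero, and unused states are absorbing and unreachable.

For $A=2$ we use a variant in which each arm first leads to its own waiting state. Under every action, that state repeats with probability $\gamma$, and otherwise exits according to $p_t(i)$. In both versions at most $S$ states are used and $\Gamma\le3$.

Seen from the root, the discounted reward of arm $i$ is $\zeta Hp_t(i)$. Here $\zeta=\gamma^{d+1}$ in the first version and $\zeta=\gamma^{d+2}/(1+\gamma)$ in the second, so $\zeta\in[1/8,1]$. The optimal entropy collected after an arm is the same for all arms.

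Set $\varepsilon=\Delta/(\zeta H)\le1/16$. By default, $p_t(1)=1/2$ and $p_t(i)=1/2-\varepsilon$ for $i\ne1$. A *pulse* temporarily raises one arm $i\ne1$ to $1/2+\varepsilon$.

Recall that $U\le2H$. In the first version, starting or ending a pulse changes a kernel by $4\varepsilon$ in $\ell_1$, at a pair visited at most once per episode. This adds at most $8H\varepsilon\le64\Delta$ to each of $D$ and $B$. In the second version the change is $4\varepsilon/H$, which adds at most $64\Delta$ to $HB$.

**Regret counts mistakes.** At every time, the best arm leads all others by at least $\varepsilon$. Within the tree, soft backups exceed maximum backups by at most $\mu d\log A$ in total. So $\pi_t^\star$ takes any given action that leaves the path to the best arm with probability at most $A^de^{-\Delta/\mu}$.

Let $E$ be the event that a wrong arm is pulled. Then
$$\mathbb P_t^{\pi_t^\star}(E)\le(d+1)A^{d+1}e^{-\Delta/\mu}\le(2A)^{\log_2S}e^{-\Delta/\mu}.$$
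Apply the Donsker–Varadhan inequality $\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb E_{\mathbb P}f-\log\mathbb E_{\mathbb Q}e^f$ to (8), with $f=\frac\Delta{2\mu}\mathbf 1_E$. Since $\Delta\ge\mu L\log_2S$,
$$g_t(\pi)\ge\frac\Delta2\mathbb P_t^\pi(E)-\mu(2A)^{\log_2S}e^{-\Delta/(2\mu)}\ge\frac\Delta2\mathbb P_t^\pi(E)-\frac\Delta{1000T}.$$

Let $i_t$ be the arm that the episode would reach if stopping were ignored. The episode can be simulated from the path to $i_t$, one Bernoulli$(p_t(i_t))$ draw and independent randomness. So the learner induces a $K$-armed bandit algorithm. Call round $t$ a *mistake* if $i_t$ is not the best arm. The arm is actually pulled with probability $\gamma^d\ge1/4$, and hence
$$\mathbb E\,\mathrm{Reg}_T\ge\frac\Delta8\,\mathbb E[\text{mistakes}]-\frac\Delta{1000}.\tag{24}$$

**Mistakes are unavoidable.** Set
$$\ell_0=\Big\lfloor\frac{K-1}{4\varepsilon^2}\Big\rfloor,\qquad m=\Big\lfloor\frac{\bar D}{128\Delta}\Big\rfloor,\qquad k=\Big\lfloor\sqrt{\frac T{m\ell_0}}\Big\rfloor,\qquad\ell=k\ell_0.$$
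Then $m\ge1$, $\ell_0\ge1$ and $cSAH^2/\Delta^2\le\ell_0\le SAH^2/\Delta^2$. The inequality $\Delta^3\ge H^2SA\bar D/T$ gives $k\ge1$.

Divide the first $mk\ell\le T$ rounds into $m$ blocks, each made of $k$ slots of length $\ell$. Independently in each block, place no pulse with probability $1/2$. Otherwise, place one pulse on a uniformly chosen slot and arm $i\ne1$. There are at most $2m$ changes, so the budgets in the theorem are respected.

Condition on the history before a block. Let $M$ be the expected number of mistakes in the block when it has no pulse. If $M\ge\ell/8$, the block contributes at least $\ell/16$ expected mistakes.

Suppose instead that $M<\ell/8$. Let $N_{j,i}$ count the pulls of arm $i\ne1$ in slot $j$. Without a pulse, the average of $\mathbb EN_{j,i}$ over $(j,i)$ is
$$\frac M{k(K-1)}\le\min\Big\{\frac\ell8,\ \frac1{32\varepsilon^2}\Big\}.$$
The KL divergence between Bernoulli$(1/2-\varepsilon)$ and Bernoulli$(1/2+\varepsilon)$ is at most $16\varepsilon^2$. By the chain rule, the average divergence from the no-pulse law to the law under pulse $(j,i)$ is at most $1/2$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$.

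So, on average, the pulsed arm is pulled at most $5\ell/8$ times in its slot, leaving at least $3\ell/8$ mistakes. Again the block contributes at least $\ell/16$.

In total there are at least $m\ell/16\ge\sqrt{Tm\ell_0}/32$ expected mistakes. By (24), the average regret is at least
$$c\Delta\sqrt{T\cdot\frac{\bar D}\Delta\cdot\frac{SAH^2}{\Delta^2}}=cH\sqrt{\frac{SA\bar DT}\Delta}.$$
Some fixed sequence attains this average, which proves Theorem 3.5. ∎

**Proof of Corollary 3.6.** For (i), the assumptions give $U\Gamma(U+\bar D)\le cH^2\bar D/\Delta$. Hence the last term of Theorem 3.4 is at most a constant times the lower bound. By the definition of $\Delta$, the first term equals the lower bound up to logarithms.

For (ii), take $\bar D=1$ and $T=\lceil e^{c_1/\mu}\rceil$, with $c_1$ a small absolute constant. For small $\mu$ we have $128\Delta\le1$, so Theorem 3.5 gives regret at least $c\sqrt T$. Thus $K(\mu)\ge cT^\beta\ge ce^{c_1\beta/\mu}$. ∎
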